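# Additive or Multiplicative? The Cost of Not Knowing in Joint Pricing and Inventory Learning with Heavy-Tailed Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm sets a price and a stock level in each of $T$ periods, backlogs unmet demand, and learns demand as it goes. Chen, Chao and Ahn (2019) obtain average regret $O(T^{-1/2})$ when the noise is bounded and is known to be additive or known to be multiplicative. They ask what happens when this structure is unknown. We find the exact minimax rates when only a moment of order $s\in(1,2]$ is bounded. We assume that demand is bounded away from zero, that its quantiles are smooth in price, and that profit is strongly unimodal.

With known structure the rate is $T^{-\min\{1/2,\,2(s-1)/s\}}$, so $T^{-1/2}$ survives exactly down to $s=4/3$. If the firm knows only that one of the two structures holds, the rate is $T^{-2(s-1)/(3s-2)}$. This is polynomially worse for every $s<2$, and it equals the rate when the noise has no structure at all. That lower bound uses noise with an atom. With bounded densities, ignorance of which structure holds does not change the rate, but unstructured noise is as costly as before. We also determine the exact trade-off between regret under a favored structure and regret when that structure is wrong.

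**Keywords:** dynamic pricing, inventory control, demand learning, heavy tails, model selection, minimax regret.

## 1 Introduction

Models of pricing and replenishment usually write demand as a price-response curve plus noise, or as a price-response curve times noise. The two forms lead to different prices (Petruzzi and Dada 1999). They differ most visibly in what they say about rare bulk orders. Under additive noise the extra volume in such an order ignores the price, while under multiplicative noise it is as price-sensitive as ordinary demand. When demand is heavy-tailed, a case studied in inventory theory by Bimpikis and Markakis (2016), bulk orders matter for profit but supply few observations.

Chen, Chao and Ahn (2019), henceforth CCA, study nonparametric learning in the backlogging model. Their algorithm, DDA, has average regret $O(T^{-1/2})$ for bounded noise, and they state a nearly identical rate for noise with exponential moments. They give one version of DDA for each noise structure and leave unknown structure as an open problem. They also attribute the rate to the pricing decision rather than the inventory decision. We ask how far these conclusions extend.

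**Positioning of this paper.** CCA build on the pure pricing work of Keskin and Zeevi (2014) and Besbes and Zeevi (2015). Later papers add lost sales and censoring (Chen, Chao and Shi 2021, Chen, Wang and Zhou 2024) or contexts (Han, Ding and Zhang 2026, Han et al. 2026), with a known noise structure and light tails. Zhang, Wang and Luo (2026) allow general price-dependent noise, but with exogenous inventory and bounded sales. We know of no earlier minimax rate for the joint problem with infinite variance, and no earlier lower bound on the cost of not knowing whether noise is additive or multiplicative.

For bandits with an $s$-th moment, the benchmark average regret is $T^{-(s-1)/s}$, even with finitely many arms (Bubeck et al. 2013). Both of our minimax rates are faster when $s<2$. The exponent $2(s-1)/s$ is that of the squared error of a heavy-tailed mean (Devroye et al. 2016), and Zhao (2026) obtains it in this way for bilateral trade. Both $2(s-1)/s$ and $2(s-1)/(3s-2)$ also occur in optimization with heavy-tailed gradients (Zhang et al. 2020).

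**Challenges and contributions.** Let $\alpha=2(s-1)/s$. Under Assumption 1 below, we prove the following.

(i) With known structure, the minimax regret is of order $T^{-\min\{1/2,\alpha\}}$. For multiplicative noise, pricing alone and stocking alone each admit regret $O(T^{-1/2})$ for every $s>1$. For $s<4/3$, coordinating the two decisions is therefore strictly harder than making either one.

(ii) Not knowing which structure holds raises the minimax regret to order $T^{-\alpha/(1+\alpha)}$, if the noise may have atoms. Unstructured noise has this same rate, with or without a density bound.

(iii) A policy with regret $O(T^{-a})$ under one structure, where $a>\alpha/(1+\alpha)$, has regret $\Omega(T^{-\alpha(1-a)})$ under the other, again allowing atoms. We attain this entire trade-off without logarithmic loss.

(iv) On multiplicative demand, DDA is not rate-optimal for $s<3/2$. When the structure is known, a policy that omits one largest observation when estimating the mean is optimal for all $s\in(1,2]$ at once.

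The main difficulty is that the size of bulk orders can be learned at no cost, by waiting, whereas their price sensitivity can be learned only by paying for price experiments. An optimal policy must spend little on such experiments unless the data contradict its favored structure.

**Approaches to adaptation.** Trade-offs between regret guarantees are known for favored arms (Lattimore 2015) and nested smoothness classes (Locatelli and Carpentier 2018, Hadiji 2019). Here two standard classes have the same rate and their union is harder than both. The closest idea we know is the between-class modulus of Cai and Low (2004) in functional estimation. Our hard instances agree at an optimal price, following Broder and Rusmevichientong (2012).

**Organization of this paper.** Section 2 gives the model and algorithm. Section 3 states the results, and Section 4 tabulates them. Section 5 proves the two main theorems from supporting results, and Section 6 concludes. The appendices contain all remaining proofs.

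## 2 Problem Formulation and Learning Algorithm

In period $t$ the firm has inventory $x_t$, with $x_1=0$. It chooses a price $p_t\in\mathcal P=[p^l,p^h]$, where $0<p^l<p^h$, and a level $y_t\in\mathcal Y=[0,y^h]$ with $y_t\ge x_t$. It then observes demand $D_t$, and $x_{t+1}=y_t-D_t$. Holding and backlog costs are $h,b>0$, and $\tau=b/(b+h)$. The expected one-period profit is
$$G(p,y)=p\,\mathbb E D(p)-h\,\mathbb E(y-D(p))^+-b\,\mathbb E(D(p)-y)^+ .$$
Put $Q(p)=\max_{y\in\mathcal Y}G(p,y)$.

Any price-dependent demand law can be written as $D_t=\lambda(p_t,U_t)$, with $U_t$ i.i.d. uniform on $(0,1)$ and $\lambda(p,\cdot)$ nondecreasing. We call the unknown function $\lambda$ an instance.

**Assumption 1.** For known constants $s\in(1,2]$, $M\ge1$ and $L,\kappa>0$:

(i) $\lambda\ge1$ and $\mathbb E D(p)^s\le M$ for all $p$. Also $y^h\ge M/(1-\tau)$.

(ii) For each $u$, $\lambda(\cdot,u)$ is nonincreasing and twice continuously differentiable, with $|\partial_p\lambda|\le L\lambda$ and $|\partial_p^2\lambda|\le L\lambda$.

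(iii) $Q$ has an interior maximizer $p^*$, and $Q'(p)(p^*-p)\ge\kappa(p-p^*)^2$ on $\mathcal P$.

We use the following classes of instances.

- $\mathcal G$ contains all instances satisfying Assumption 1.
- $\mathcal A\subset\mathcal G$ contains the additive ones, $\lambda(p,u)=\lambda_0(p)+\xi(u)$.
- $\mathcal M\subset\mathcal G$ contains the multiplicative ones, $\lambda(p,u)=\lambda_0(p)\xi(u)$.
- A superscript $\circ$ restricts a class to instances whose demand has a density bounded by a known $\bar f$ at every price.
- $\mathcal E=\mathcal A^\circ\cup\mathcal M^\circ$.

**Remark 1.** For additive or multiplicative noise with mean demand $\mu$, $Q(p)$ equals $(p-c)\mu(p)$ up to an additive constant, for some $c$. Hence $Q'=|\mu'|(c-p-\mu/\mu')$, and the second factor has derivative $\mu\mu''/(\mu')^2-2$. Thus (iii) holds if $p^*$ is interior, $\mu'$ is bounded away from zero, and $\mu\mu''/(\mu')^2$ stays below a constant less than 2. The last condition is the uniform version of CCA's upper curvature bound.

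**Clairvoyant's problem.** Let $\mu(p)=\mathbb ED(p)$, so $1\le\mu\le M$. By (i), the $\omega$-quantile of demand lies in $\mathcal Y$ for $\omega\le\tau$. As in Rockafellar and Uryasev (2000),
$$\frac1\omega\int_0^\omega\lambda(p,u)\,du=\frac1\omega\max_{y\in\mathcal Y}\big\{\mathbb E\min(D(p),y)-(1-\omega)y\big\},\tag{1}$$
because the concave maximand peaks at that quantile. Write $\ell(p)$ for (1) with $\omega=\tau$, and $\ell_1(p)$ for (1) with $\omega=\tau/2$. Since $G=(p-b)\mu+(h+b)\{\mathbb E\min(D,y)-(1-\tau)y\}$,
$$Q(p)=(p-b)\mu(p)+b\,\ell(p)=(p+h)\!\int_0^\tau\!\lambda\,du+(p-b)\!\int_\tau^1\!\lambda\,du.\tag{2}$$
A clairvoyant earns $Q(p^*)$ in every period.

The first two derivatives of $\mu,\ell,\ell_1$ are bounded by $LM$. Hence $|Q''|\le\Lambda:=\kappa+(2+p^h+2b)LM$, and
$$\tfrac\kappa2(p-p^*)^2\le Q(p^*)-Q(p)\le\tfrac\Lambda2(p-p^*)^2.\tag{3}$$

**Learning algorithm.** The hardest term to estimate in $Q'=\mu+b\ell'+(p-b)\mu'$ is $\mu'$. A noise structure expresses it through the vector
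$$z(p)=(\mu,\ell,\ell_1,\ell',\ell_1')\in\mathcal Z:=[1,M]^3\times[-LM,0]^2 .$$
Define the following Lipschitz functions on $\mathcal Z$:
$$\Psi_{\mathcal A}=\ell',\qquad \Psi_{\mathcal M}=\frac{\mu\ell'}{\ell},\qquad \Psi_{\mathcal E}=\ell'+\frac{(\mu-\ell)(\ell'-\ell_1')}{\max\{\ell-\ell_1,\ \tau/(4\bar f)\}} .$$
Fix a favored class $\mathcal S\in\{\mathcal A,\mathcal M,\mathcal E\}$. Write $\Psi=\Psi_{\mathcal S}$, and define the misspecification
$$\Xi(p)=\mu'(p)-\Psi(z(p)).$$
Substitution shows that $\Xi\equiv0$ on $\mathcal S$. For $\mathcal E$, note that the density bound gives $\lambda(p,u+\tau/2)-\lambda(p,u)\ge\tau/(2\bar f)$, so $\ell-\ell_1\ge\tau/(4\bar f)$.

A *probe* with parameters $(p,m,\delta)$ charges $p$ for a block of $m$ periods. It then charges a price $p'\in\{p-\delta,p+\delta\}\cap\mathcal P$ for another block of $m$ periods. After each period it sets
$$y_{t+1}=\Pi_{\mathcal Y}\big(y_t-m^{-1/2}(\mathbf 1\{D_t\le y_t\}-\tau)\big),\tag{4}$$
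where $\Pi$ denotes projection. With $r=m\delta^2$, the probe computes the following estimates.

- $\hat\mu$ is the average of $\min(D_t,m^{1/s})$ at price $p$.
- $\hat\ell$ and $\hat\ell_1$ are the right side of (1) under the empirical law at $p$. Their difference quotients between $p$ and $p'$ are $\hat\ell'$ and $\hat\ell_1'$.
- $\hat z$ is the vector of these five estimates, each projected onto its range in $\mathcal Z$.
- $\hat\mu'$ is the difference quotient, between $p$ and $p'$, of the averages of $\min(D_t,r^{1/s})$.
- $\hat\Xi=\hat\mu'-\Psi(\hat z)$.

**Test-and-Step Algorithm (TSA)**

*Initialization.* Choose $\mathcal S$ and an exponent $a$ with
$$\frac{\alpha}{1+\alpha}\le a\le\min\Big\{\frac12,\alpha\Big\}.\tag{5}$$
Let $\gamma=(1-\kappa^2/(M\Lambda^2))^{1/2}$ and $v\in(1,1/\gamma)$. Take $n_0\ge1$ with $n_0^{-\alpha/4}\le(p^h-p^l)/2$, and put $n_i=\lceil n_0v^i\rceil$. Let $C_0$ be the constant of Lemma 1 below, which depends only on known parameters. Start from $y_1=0$ and any $\hat p_1\in\mathcal P$.

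*Main procedure.* For stages $i=1,2,\dots$, write $n=n_i$ and $p=\hat p_i$, and perform three steps.

*Step 1. Planning the probes.* For $k\ge0$ let
$$\delta_k=2^kn^{-a/2},\qquad m_k=\lceil2^{-k}n\rceil,\qquad\sigma_k=(2^kn^{1-a})^{-\alpha/2}.$$
Let $K$ be the largest $k$ with $\delta_k\le\sigma_k$. By (5), $K\ge0$.

*Step 2. Testing the structure.* For $k=0,\dots,K$, run the probe $(p,m_k,\delta_k)$ to obtain $\hat\Xi_k$. At the first $k$ with $|\hat\Xi_k|\le8C_0\sigma_k$, stop and set $\tilde\Xi=0$. If there is no such $k$, set $\tilde\Xi=\hat\Xi_K$.

*Step 3. Updating the price.* Using the coordinates of $\hat z$ from probe 0, set
$$\hat g=\hat\mu+b\hat\ell'+(p-b)\big(\Psi(\hat z)+\tilde\Xi\big),\qquad \hat p_{i+1}=\Pi_{\mathcal P}\big(p+\kappa\Lambda^{-2}\hat g\big).$$

**Algorithm overview and its connections with the literature.** Geometric stages with paired prices come from Besbes and Zeevi (2015) and CCA. Step 3 is a Kiefer–Wolfowitz (1952) step. Rule (4) is the gradient rule of Zinkevich (2003) and Huh and Rusmevichientong (2009). Truncated means are used as in Bubeck et al. (2013). Step 2 compares two estimators in the spirit of Lepskii (1990), but answers each disagreement with a shorter and bolder experiment. This keeps false alarms cheap without logarithmic thresholds.

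**Performance metrics.** For a nonanticipating, possibly randomized policy $\pi$ and a class $\mathcal C$, let
$$R_T(\pi,\mathcal C)=\sup_{\lambda\in\mathcal C}\Big\{Q(p^*)-\frac1T\,\mathbb E\sum_{t=1}^TG(p_t,y_t)\Big\}.$$
Positive constants $c,C$ may change from line to line. They depend only on the known parameters and the algorithm's inputs. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

## 3 Main Results

Lower bounds need the classes to be rich enough. Call the parameters *ample* if $M,L,\bar f$ and $1/\kappa$ exceed certain thresholds that depend only on $\mathcal P,h,b$.

**Theorem 1 (Lower Bounds).** *Suppose the parameters are ample. Let $\mathcal S$ be one of $\mathcal A,\mathcal M$, and let $\mathcal S'$ be the other. For every policy $\pi$ and every $T\ge1$:*

*(a)* $R_T(\pi,\mathcal S)\ge R_T(\pi,\mathcal S^\circ)\ge c\,T^{-\min\{1/2,\alpha\}}$;

*(b)* $R_T(\pi,\mathcal S)+R_T(\pi,\mathcal S')\ge c\,\big(T\,R_T(\pi,\mathcal S)\big)^{-\alpha}$;

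*(c)* $R_T(\pi,\mathcal G^\circ)\ge c\,\big(T\,R_T(\pi,\mathcal S^\circ)\big)^{-\alpha}$.

**Theorem 2 (Matching Upper Bounds).** *For $\mathcal S\in\{\mathcal A,\mathcal M,\mathcal E\}$, every $a$ satisfying (5), and every $T\ge1$,*
$$R_T(\mathrm{TSA},\mathcal S)\le CT^{-a},\qquad R_T(\mathrm{TSA},\mathcal G)\le CT^{-\alpha(1-a)}.$$

**Corollary 1 (Minimax Rates).** *For ample parameters,*
$$\inf_\pi R_T(\pi,\mathcal C)\asymp\begin{cases}T^{-\min\{1/2,\;2(s-1)/s\}},&\mathcal C=\mathcal A,\ \mathcal M,\ \mathcal E,\\[2pt] T^{-2(s-1)/(3s-2)},&\mathcal C=\mathcal A\cup\mathcal M,\ \mathcal G^\circ,\ \mathcal G.\end{cases}$$
*Suppose further that $\alpha/(1+\alpha)<a\le\min\{1/2,\alpha\}$. Among policies with regret $O(T^{-a})$ on one of $\mathcal A,\mathcal M$, the best order of regret on the other is $T^{-\alpha(1-a)}$.*

*Proof.* The upper bounds in the display follow from Theorem 2 at the two endpoints of (5). The first lower bound is Theorem 1(a). For the second, (b) or (c) gives $R\ge c(TR)^{-\alpha}$ for $R=R_T(\pi,\mathcal C)$. Hence $R\ge cT^{-\alpha/(1+\alpha)}$, and $\alpha/(1+\alpha)=2(s-1)/(3s-2)$. The last claim follows from (b) and Theorem 2, because $a>\alpha(1-a)$. ∎

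**Theorem 3 (Coordination and the Largest Observation).** *Let $s\in(1,2]$.*

*(a) In the pure pricing problem ($h=b=0$, with $\tau:=1/2$), regret $O(T^{-1/2})$ is attainable on $\mathcal M$. In the pure inventory problem (price fixed), it is attainable on $\mathcal G$.*

*(b) For ample parameters, the multiplicative version of DDA, with any fixed inputs, satisfies $R_T(\mathrm{DDA},\mathcal M)\ge cT^{-(s-1)}$ for all large $T$.*

*(c) For each $\mathcal S\in\{\mathcal A,\mathcal M,\mathcal E\}$, a policy that does not use $s$ has regret $O(T^{-\min\{1/2,\alpha\}})$ on $\mathcal S$.*

**Remark 2.** These results do not contradict CCA, whose constants depend on the support or tails of the noise. Every hard instance below has bounded or exponential tails, and it may depend on $T$. The difficulty is that only the $s$-th moment is bounded uniformly.

## 4 Numerical Illustration

The table evaluates Corollary 1. An entry $\nu$ means average regret of order $T^{-\nu}$.

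| Moment $s$ | Structure known | Structure unknown | Best rate on one structure, given the optimal rate on the other |
|---|---|---|---|
| $6/5$ | $1/3$ | $1/4$ | $2/9$ |
| $4/3$ | $1/2$ | $1/3$ | $1/4$ |
| $3/2$ | $1/2$ | $2/5$ | $1/3$ |
| $2$ | $1/2$ | $1/2$ | $1/2$ |

At $s=4/3$, being told which structure holds lowers the worst-case total loss from $T^{2/3}$ to $T^{1/2}$. A firm that guesses, and insists on loss $T^{1/2}$ when it is right, risks loss $T^{3/4}$ when it is wrong.

## 5 Main Steps of the Proofs

### 5.1 Proof of Theorem 1

Consider two instances, labeled 0 and 1. Let $Q_j$, $p_j^*$ and $R_j$ be their profit functions, optimal prices and regrets under $\pi$. Let $H^2(p)=1-\int\sqrt{dP_0^p\,dP_1^p}$, where $P_j^p$ is the demand law at price $p$. By (3),
$$\mathbb E_0\sum_{t\le T}(p_t-p_0^*)^2\le 2TR_0/\kappa.\tag{6}$$

**Proposition 1.** *If both instances lie in $\mathcal G$ and $\mathbb E_0\sum_{t\le T}H^2(p_t)\le1/128$, then $R_0+R_1\ge c\,Q_1'(p_0^*)^2$.*

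**A common base.** Fix $\bar p\in(\max\{p^l,p^h/2\},p^h)$ with $\bar p\ne b$. Let
$$\beta=1/\bar p,\qquad\lambda_0(p)=2e^{\beta(p^h-p)},\qquad\bar Q(p)=p\lambda_0(p).$$
Then $\bar Q'(\bar p)=0$ and $\bar Q''=\beta(\beta p-2)\lambda_0<0$ on $\mathcal P$. Every $Q$ close enough to $\bar Q$ in $C^2(\mathcal P)$ therefore satisfies Assumption 1(iii) for small $\kappa$. Its maximizer is close to $\bar p$, so
$$Q(p^*)\ge c,\qquad|p^*-b|\ge c,\qquad\lambda_0(p^*)+(p^*-b)\lambda_0'(p^*)\ge c.\tag{7}$$
For the last inequality, note that its left side equals $b\beta\lambda_0(\bar p)$ at $\bar p$. We perturb this base in three ways, using a small fixed $w_0>0$.

**Pair 1: the slope of ordinary demand.** Let $W$ have density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. According as $\mathcal S=\mathcal A$ or $\mathcal S=\mathcal M$, take
$$D(p)=\lambda_0(p)+\theta(p-p_0^*)+w_0W\qquad\text{or}\qquad D(p)=\lambda_0(p)e^{\theta(p-p_0^*)+w_0W}.$$
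Instance 0 has $\theta=0$, which defines $p_0^*$, and instance 1 has $\theta>0$. By (2), both profit functions are within $C(w_0+\theta)$ of $\bar Q$ in $C^2$. For small $w_0,\theta$ and ample parameters, both instances lie in $\mathcal S^\circ$.

In the two cases, $Q_1=Q_0+\theta p(p-p_0^*)$ and $Q_1=e^{\theta(p-p_0^*)}Q_0$, respectively. Hence $Q_1'(p_0^*)\ge c\theta$.

Shifting $W$ by $x$ gives squared Hellinger distance at most $\frac12x^2\int((\sqrt f)')^2=\pi^2x^2/8$. Thus $H^2(p)\le C\theta^2(p-p_0^*)^2$.

Let $R=R_T(\pi,\mathcal S^\circ)$, and choose $\theta^2=c_1/(1+TR)$ with $c_1$ small. By (6), Proposition 1 applies and gives $2R\ge c/(1+TR)$. Therefore $R\ge cT^{-1/2}$.

**Instances with bulk orders.** Let $g_0=1$ if $\mathcal S=\mathcal A$, and $g_0=\lambda_0$ if $\mathcal S=\mathcal M$. For $0\le q\le q_0<1-\tau$, put
$$V_q(u)=\min\Big\{\frac u{1-q},1\Big\},\qquad Z_q(u)=q^{-1/s}\Big(\log\frac q{1-u}\Big)^+,$$
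with $Z_0=0$. For $w\in\{0,w_0\}$, define the instance
$$I(q,g):\qquad\lambda(p,u)=\lambda_0(p)+w\,g_0(p)V_q(u)+g(p)Z_q(u).$$
Here $g$ will be a multiple of $1$ or of $\lambda_0$, bounded above and below by positive constants.

With probability $1-q$, demand is uniform on $[\lambda_0,\lambda_0+wg_0]$. With probability $q$, it exceeds $\lambda_0+wg_0$ by an exponential amount with mean $g(p)q^{-1/s}$. Moreover,
$$\mathbb EZ_q=q^{\alpha/2},\qquad\mathbb EZ_q^s\le2 .$$

Each term of $\lambda(\cdot,u)$ is a nonnegative multiple of $1$ or $e^{-\beta p}$. So Assumption 1(i)–(ii) hold for ample parameters. By (2), the last term contributes exactly
$$(p-b)\,g(p)\,q^{\alpha/2}\tag{8}$$
to $Q$, and $\|Q-\bar Q\|_{C^2}\le C(w+q^{\alpha/2})$. For small $w_0$ and $q_0$, the instance thus lies in $\mathcal G$ and satisfies (7). It lies in $\mathcal G^\circ$ if $w=w_0$, and in $\mathcal S$ if $g=g_0$.

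**Pair 2: the existence of bulk orders.** Take $w=w_0$. Let instance 0 be $I(0,g_0)$ and instance 1 be $I(q,g_0)$, with $q=\min\{q_0,1/128\}/T$. Then $H^2=1-\sqrt{1-q}\le q$, so Proposition 1 applies.

Since $|V_q-V_0|\le q$ and $Q_0'(p_0^*)=0$, equations (2) and (8) give
$$Q_1'(p_0^*)\ge q^{\alpha/2}\big[g_0(p_0^*)+(p_0^*-b)g_0'(p_0^*)\big]-Cq .$$
The bracket equals 1 in the additive case, and is at least $c$ in the multiplicative case by (7). As $\alpha/2\le1/2$, the right side is at least $cq^{\alpha/2}$ when $q_0$ is small. Hence $R_T(\pi,\mathcal S^\circ)\ge cT^{-\alpha}$. Together with Pair 1, this proves (a).

In the multiplicative case the bracket is positive because $b>0$. Bulk orders move the optimal price only through the backlog cost.

**Pair 3: the price sensitivity of bulk orders.** Let instance 0 be $I(q,g_0)$, with optimal price $p_0^*$. Let instance 1 be $I(q,g_1)$, where
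$$g_1(p)=\begin{cases}\lambda_0(p)/\lambda_0(p_0^*),&\mathcal S=\mathcal A,\\ \lambda_0(p_0^*),&\mathcal S=\mathcal M.\end{cases}$$
If $w=0$, instance 1 lies in $\mathcal S'$. If $w=w_0$, it lies in $\mathcal G^\circ$.

We have $g_1/g_0=e^{\pm\beta(p-p_0^*)}$. By (7) and (8),
$$|Q_1'(p_0^*)|=|p_0^*-b|\,\beta\,g_0(p_0^*)\,q^{\alpha/2}\ge cq^{\alpha/2}.$$
The two demand laws differ only in the means of their exponential parts. Exponential laws whose means have ratio $e^x$ have Hellinger affinity $1/\cosh(x/2)$. Therefore
$$H^2(p)=q\Big(1-\frac1{\cosh(\beta(p-p_0^*)/2)}\Big)\le\frac{q\beta^2}8(p-p_0^*)^2 .$$

For (b), take $w=0$ and $R=R_T(\pi,\mathcal S)$. For (c), take $w=w_0$ and $R=R_T(\pi,\mathcal S^\circ)$. In either case $R_0\le R$ for every $q\le q_0$. Choose $q=c_2/(1+TR)$ with $c_2$ small. By (6) and Proposition 1,
$$R_0+R_1\ge c\,(1+TR)^{-\alpha}.$$
Part (a) gives $TR\ge c$, so (b) and (c) follow. ∎

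### 5.2 Proof of Theorem 2

The next three results hold on $\mathcal G$, conditionally on the history before the probe, block or stage in question.

**Lemma 1.** *If $\delta\le1$ and $r=m\delta^2\ge1$, a probe satisfies*
$$\|\hat\mu-\mu\|_2\le Cm^{-\alpha/2},\qquad\|\hat\Xi-\Xi\|_2\le C_0(\delta+r^{-\alpha/2}).$$
*The other four coordinates of $\hat z$ have root-mean-square error at most $C(\delta+r^{-1/2})$.*

**Lemma 2.** *Rule (4) always gives $y_{t+1}\ge x_{t+1}$. Over a block of $m$ periods at price $p$, it satisfies $\mathbb E\sum_t[Q(p)-G(p,y_t)]\le C\sqrt m$.*

**Proposition 2.** *Let $\nu=a$ for instances in $\mathcal S$, and $\nu=\alpha(1-a)$ otherwise. A stage with parameters $(n,p)$ has between $2n$ and $8n$ periods, and $\sum_{k\le K}\sqrt{m_k}\le C\sqrt n$. Moreover,*
$$\|\hat g-Q'(p)\|_2\le Cn^{-\nu/2},\qquad\mathbb E\sum_{t\in\text{stage}}(p_t-p)^2\le Cn^{1-\nu}.$$

We now derive the theorem. We have $|Q'(p)|\le\Lambda|p-p^*|$. Together with Assumption 1(iii), this gives, for every $\zeta\in[1/M,1]$,
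$$\big(p+\zeta\kappa\Lambda^{-2}Q'(p)-p^*\big)^2\le\big(1-(2\zeta-\zeta^2)\kappa^2\Lambda^{-2}\big)(p-p^*)^2\le\gamma^2(p-p^*)^2.\tag{9}$$
Take $\zeta=1$. Projection is nonexpansive, so Proposition 2 yields
$$\|\hat p_{i+1}-p^*\|_2\le\gamma\|\hat p_i-p^*\|_2+Cn_i^{-\nu/2}.$$
Since $n_i\asymp v^i$ and $\gamma v^{\nu/2}<1$, iteration gives $\|\hat p_i-p^*\|_2\le Cn_i^{-\nu/2}$.

By (3), Lemma 2 and Proposition 2, the expected loss in stage $i$ is at most
$$8\Lambda n_i\|\hat p_i-p^*\|_2^2+\Lambda\,\mathbb E\!\sum_{t\in\text{stage}}\!(p_t-\hat p_i)^2+C\sqrt{n_i}\le Cn_i^{1-\nu},$$
where we used $\nu\le1/2$.

Let $N$ be the least index with $\sum_{i\le N}2n_i\ge T$. The first $N$ stages cover the horizon, and $n_N\le CT$. Each period's loss is nonnegative, so the total loss is at most $C\sum_{i\le N}n_i^{1-\nu}\le CT^{1-\nu}$. ∎

## 6 Conclusion

Under Assumption 1, the $T^{-1/2}$ rate of CCA needs exactly $4/3$ moments when the noise structure is known, and exactly two when it is not. Below two moments, and with atoms allowed, knowing that noise is "either additive or multiplicative" gives no better rate than knowing nothing about its structure.

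We have not determined whether the full trade-off can be attained without knowing $s$. Nor have we determined how the cost of choosing between the two structures grows as the density bound $\bar f$ increases. Lost sales would require a different analysis, because censoring hides the size of bulk orders.

## Appendix A: Proofs of the Supporting Results

**Proof of Proposition 1.** We need a Hellinger bound for adaptive experiments (compare Jayram 2009), which we prove by stopping. Include the policy's random seed in the history. Halt the experiment just before observing the first demand whose price would make the running sum of $H^2(p_t)$ exceed $1/32$.

We claim that, from any history with unused allowance $x$, the two laws of the remaining halted experiment have affinity at least $1-x$. This is clear at termination. Otherwise the next price has $H^2\le x$, and backward induction gives affinity at least
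$$(1-H^2)\big(1-(x-H^2)\big)\ge1-x .$$
The halted laws therefore have total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$.

By Markov's inequality, halting has $\mathbb P_0$-probability at most $32/128=1/4$. So for every event $\Gamma$ of the full experiment,
$$\mathbb P_0(\Gamma)\le\mathbb P_0(\Gamma,\text{ no halt})+\tfrac14\le\mathbb P_1(\Gamma)+\tfrac12 .$$

Let $\Delta=|p_1^*-p_0^*|$, so $\Delta\ge|Q_1'(p_0^*)|/\Lambda$. Let $\Gamma$ be the event that at least half of the prices satisfy $|p_t-p_0^*|<\Delta/2$. By (3), the average loss is at least $\kappa\Delta^2/16$ on $\Gamma^c$ under instance 0, and on $\Gamma$ under instance 1. Since $\mathbb P_0(\Gamma^c)+\mathbb P_1(\Gamma)\ge1/2$, we obtain $R_0+R_1\ge\kappa\Delta^2/32$. ∎

**Proof of Lemma 1.** For $B>0$,
$$\mathbb E(D-B)^+\le MB^{1-s},\qquad\mathbb E\min(D,B)^2\le MB^{2-s}.\tag{10}$$
With $B=m^{1/s}$, the estimate $\hat\mu$ has bias at most $Mm^{-\alpha/2}$ and variance at most $Mm^{-\alpha}$.

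Let $F$ and $\hat F$ be the true and empirical distribution functions in a block. Since $\mathbb E\min(D,y)=\int_0^y(1-F)$, the error in estimating (1) is at most $\omega^{-1}\int_0^{y^h}|\hat F-F|$. By Minkowski's inequality, its root mean square is at most $y^h/(2\omega\sqrt m)$.

A difference quotient of these estimates has stochastic error at most $C/(\delta\sqrt m)=Cr^{-1/2}$ and Taylor error at most $LM\delta/2$. Projection does not increase any error. As $m\ge r$, this proves the claims about $\hat z$.

For $\hat\mu'$, note that $p\mapsto(\lambda(p,u)-B)^+$ is absolutely continuous. Its derivative is bounded in absolute value by
$$L\lambda\mathbf 1\{\lambda\ge B\}\le L\lambda^sB^{1-s}.$$
By Fubini's theorem, $p\mapsto\mathbb E(D(p)-B)^+$ is Lipschitz with constant $LMB^{1-s}$. The truncation bias is therefore not amplified by the division by $\delta$.

With $B=r^{1/s}$, the bias of $\hat\mu'$ is at most $LM(r^{-\alpha/2}+\delta/2)$. By (10), its variance is at most $2MB^{2-s}/(m\delta^2)=2Mr^{-\alpha}$. Finally, $\Psi$ is Lipschitz, and both $m^{-\alpha/2}$ and $r^{-1/2}$ are at most $r^{-\alpha/2}$. The bound on $\hat\Xi$ follows. ∎

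**Proof of Lemma 2.** Rule (4) gives $y_{t+1}\ge y_t-1\ge y_t-D_t=x_{t+1}$, including between blocks.

Let $y^*$ maximize $G(p,\cdot)$, and put $\chi_t=\mathbf 1\{D_t\le y_t\}-\tau$. Given the past, $-(h+b)\chi_t$ is an unbiased supergradient of the concave function $G(p,\cdot)$ at $y_t$. Also,
$$(y_{t+1}-y^*)^2\le(y_t-y^*)^2-2m^{-1/2}\chi_t(y_t-y^*)+1/m .$$
Summing over the block gives
$$\mathbb E\sum_t[Q(p)-G(p,y_t)]\le(h+b)\,\mathbb E\sum_t\chi_t(y_t-y^*)\le\tfrac12(h+b)\big((y^h)^2+1\big)\sqrt m.\qquad∎$$

**Proof of Proposition 2.** *Sizes.* Put $r_k=2^kn^{1-a}\ge1$. For $k\le K$,
$$\delta_k\le\sigma_k\le\sigma_0\le n^{-\alpha/4}\le\min\{1,(p^h-p^l)/2\},$$
so every probe is feasible. Also $2^{-k}n=r_k/\delta_k^2\ge1$. Hence
$$m_k\le2^{1-k}n,\qquad r_k\le m_k\delta_k^2\le2r_k .$$
This gives the claims on the stage length and on $\sum_k\sqrt{m_k}$. By Lemma 1, conditionally on everything before probe $k$,
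$$\|\hat\Xi_k-\Xi\|_2\le2C_0\sigma_k.\tag{11}$$

*Probe 0.* Lemma 1 and (5) give
$$\|\hat z-z\|_2\le C\big(n^{-a/2}+n^{-(1-a)/2}+n^{-\alpha/2}\big)\le Cn^{-a/2}\le Cn^{-\nu/2}.$$
We have $Q'=\mu+b\ell'+(p-b)(\Psi(z)+\Xi)$. It therefore remains to bound $\|\tilde\Xi-\Xi\|_2$ and the expected sum of $m_k\delta_k^2$ over the probes that are run.

*Any instance in $\mathcal G$.* If $k$ is the last probe run, then $|\tilde\Xi-\hat\Xi_k|\le8C_0\sigma_k$. Thus
$$|\tilde\Xi-\Xi|\le\sum_{k\le K}\mathbf 1\{\text{probe }k\text{ is run}\}\big(8C_0\sigma_k+|\hat\Xi_k-\Xi|\big).$$
By (11) and the geometric decay of $\sigma_k$,
$$\|\tilde\Xi-\Xi\|_2\le10C_0\sum_k\sigma_k\le Cn^{-\alpha(1-a)/2}.$$
Moreover $\sum_{k\le K}m_k\delta_k^2\le4n\sigma_0^2=4n^{1-\alpha(1-a)}$.

*Instances in $\mathcal S$.* Here $\Xi=0$. By (11) and Chebyshev's inequality, each probe exceeds its threshold with conditional probability at most $1/16$. Probe $k$ is thus run with probability at most $16^{-k}$. Hence
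$$\mathbb E\sum_{t\in\text{stage}}(p_t-p)^2\le\sum_k16^{-k}\cdot2r_k\le Cn^{1-a}.$$
The maximality of $K$ gives $\sigma_K\le2\sigma_{K+1}<2\delta_{K+1}=2^{K+2}n^{-a/2}$. Since $\tilde\Xi=0$ unless probe $K$ is run,
$$\mathbb E\tilde\Xi^2\le16^{-K}\cdot4C_0^2\sigma_K^2\le64C_0^2\,n^{-a}.\qquad∎$$

## Appendix B: Proof of Theorem 3

**(a)** For a fixed price, apply Lemma 2 with $m=T$.

For pure pricing on $\mathcal M$, the ratio $\zeta=\ell/\mu$ is a constant in $[1/M,1]$, and $p\ell(p)=\zeta Q(p)$. In each stage, run the single probe $(p,n,n^{-1/4})$ and use $\hat g=\hat\ell+p\hat\ell'$ in Step 3. By Lemma 1, $\|\hat g-\zeta Q'(p)\|_2\le Cn^{-1/4}$ for every $s$. The sum of $(p_t-p)^2$ over the stage is $\sqrt n$. Inequality (9) covers this $\zeta$, so the argument of Section 5.2 applies with $\nu=1/2$.

**(b)** We first recall DDA. In stage $i$ it charges two prices for $I_i$ periods each. The $I_i$ grow geometrically, and the price gap is of order $I_i^{-1/4}$. It fits a least-squares line, with slope $-\hat\beta$, to that stage's log demands. The line passes through the two sample means, so DDA's proxy demands at price $p$ are $D_te^{-\hat\beta(p-p_t)}$. If $\hat\beta>0$, it maximizes the average profit of these proxy demands over $\mathcal P\times\mathcal Y$. It charges the resulting price for the next $I_{i+1}$ periods.

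Let $i$ be the largest index for which stage $i+1$ ends by period $T$. Put $B=2I_i$, so $B\asymp I_{i+1}\asymp T$. With $\lambda_0$ from Section 5.1, take
$$D_t=\lambda_0(p_t)(1+BJ_t),\qquad J_t\sim\text{Bernoulli}(B^{-s}).$$
For large $T$ this instance has $Q=\bar Q+(p-b)\lambda_0B^{1-s}$. So it lies in $\mathcal M$, and its optimal price tends to $\bar p$.

With probability $(1+o(1))B^{1-s}$, exactly one $J_t$ in stage $i$ equals 1. On that event, $|\hat\beta-\beta|\le CB^{-3/4}\log(1+B)\to0$. The proxy demands then equal $(1+o(1))\lambda_0(p)(1+BJ_t)$, uniformly in $p$ and $t$. The proxy profit therefore converges uniformly to
$$(2p-b)\lambda_0(p)-h(y-\lambda_0(p))^+-b(\lambda_0(p)-y)^+ .$$
Its unique maximizing price is $\min\{p^h,\bar p+b/2\}>\bar p$. By (3), DDA loses at least a constant in each of the next $I_{i+1}$ periods. Its regret is thus at least $cB^{1-s}\ge cT^{-(s-1)}$.

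**(c)** Take $n_0\ge1$ with $n_0^{-1/4}\le(p^h-p^l)/2$. In each stage, run the single probe $(p,n,n^{-1/4})$ and set $\tilde\Xi=0$. Order the $n$ demands at price $p$ as $D_{(1)}\ge\dots\ge D_{(n)}$. Replace $\hat\mu$, before projection, by the lightly trimmed mean $n^{-1}\sum_{k\ge2}D_{(k)}$ (compare Mori 1976). This policy does not use $s$.

With $B=n^{1/s}$,
$$\sum_{k\ge2}D_{(k)}-\sum_{k\ge1}\min(D_{(k)},B)=\sum_{k\ge2}(D_{(k)}-B)^+-\min(D_{(1)},B).$$
A union bound gives $\mathbb P(D_{(k)}>xB)\le M^kx^{-sk}/k!$. Hence, for $k\ge2$,
$$\big\|(D_{(k)}-B)^+\big\|_2^2\le B^2\frac{M^k}{k!}\int_1^\infty2x^{1-2s}\,dx=\frac{B^2M^k}{k!\,(s-1)} .$$
The square roots are summable over $k$. So the trimmed and truncated means differ by at most $CB/n=Cn^{-\alpha/2}$ in root mean square.

On $\mathcal S$ we have $\Xi=0$, and Lemma 1 gives
$$\|\hat g-Q'(p)\|_2\le C(n^{-1/4}+n^{-\alpha/2}).$$
The sum of $(p_t-p)^2$ over the stage is $\sqrt n$. The argument of Section 5.2, with $\nu=\min\{1/2,\alpha\}$, completes the proof. ∎
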